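# How Low Can AdaGrad Clip? Sharp Error Floors under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-probability guarantee of Mazumder et al. for clipped, same-step, coordinate-wise AdaGrad lets the clipping level $C$ grow like $T^{1/3}$. We determine what the method achieves at a given level. With dimension $d\ge2$, noise variance $\sigma^2$, gradient bound $G$ and $C\ge2\max\{G,\sigma\}$, the worst-case floor of the average squared gradient is
$$\Theta\Big(\min\Big\{G^2,\ \frac{\sqrt d\,\sigma^4}{C^2}+\frac{d\,\sigma^6}{C^4}\Big\}\Big),$$
whereas the floor of clipped SGD is dimension-free. Symmetric noise removes the floor of clipped SGD, but leaves AdaGrad a floor of $\Theta(dG^2\sigma^8/C^8)$ at all large levels. The smallest polynomial clipping level that gives the rate $\widetilde O(T^{-1/2})$ is therefore $T^{1/4}$ in general and $T^{1/16}$ under symmetry. Our upper bounds hold with high probability under sub-quadratic generalized smoothness, and reduce the dimension factor in the rate from $d$ to $\sqrt d$. Our lower bounds use smooth convex objectives and bounded noise.

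## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X}f(x),\qquad \mathcal X\subseteq\mathbb R^d,$$
where only noisy gradients are available and the curvature of $f$ may grow with its gradient. We measure a run of length $T$ by
$$\mathcal E_T=\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2 .$$

AdaGrad [Duchi et al., 2011] scales each coordinate by the gradients it has seen there. Mazumder et al. [2026] showed that one rare shock can distort these scales for a whole run, an effect they call *anisotropic miscalibration*. They proved that the following clipped method attains $\mathcal E_T=\widetilde O(d/\sqrt T)$ with high probability.

> **Algorithm 1 (Clipped AdaGrad).** Given $x_0,h,C,\epsilon_0$ and $y_0=y_{\rm init}\mathbf 1$, repeat for $t=0,1,\dots$:
> 1. $g_t=\nabla f(x_t)+\xi_t$ and $\tilde g_t=g_t/\max\{1,\|g_t\|/C\}$.
> 2. $y_{t+1}=y_t+\tilde g_t^{\odot2}$ and $D_{t+1}=\operatorname{diag}(\sqrt{y_{t+1}}+\epsilon_0)$.
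> 3. $x_{t+1}=x_t-hD_{t+1}^{-1}\tilde g_t$.

Their proof uses the *matched warm start* $y_{\rm init}=C^2$, $\epsilon_0=C$ and the *cubic calibration* $C\asymp T^{1/3}$. The level grows because clipping biases the gradient. For SGD the price of this bias is known: a floor of order $\sigma^4/C^2$ [Koloskova et al., 2023], and no floor under symmetric noise [Chen et al., 2020]. In AdaGrad, the bias also passes through a metric learned from the noise that caused it.

> *What does the learned metric do to the clipping bias, and how low can the clipping level be set?*

The metric amplifies the bias by a power of the dimension, and it creates a floor where SGD has none. Even so, the cubic calibration is larger than necessary.

### 1.1 Our Contributions

- **The floor under bounded variance (Proposition 1, Theorem 1).** We determine the floor up to absolute constants. No stepsize lowers it. Below $C\asymp\sigma d^{1/4}$ it can exceed the noise variance itself.
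- **The floor under symmetric noise (Proposition 2, Theorem 1).** One change in the law of the noise can drive the method away from a minimizer, however rarely clipping occurs. We find the order of the resulting floor. When $G\gg\sigma$, it jumps from order $\sigma^2$ to order $G^2$ as $C$ falls by a constant factor.
- **The minimal clipping level (Corollary 2).** The sharp exponents are $1/4$ and $1/16$.
- **One estimate for clipping and same-step dependence (Lemmas 2 and 3).** We charge both errors to the growth of AdaGrad's own accumulator. This removes the separate same-step term, which is linear in $d$.

### 1.2 Preliminaries

The letters $c,K$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants. We write $\mathbb E_t$ for expectation given $g_0,\dots,g_{t-1}$.

**Assumption 1.** The function $f$ is differentiable and closed on its open domain $\mathcal X$, and $f(x_0)-f^\star\le\Delta$, where $f^\star=\inf f$ and $\Delta>0$. Almost everywhere, $\|\nabla^2f\|\le\ell(\|\nabla f\|)$, where $\ell$ is positive, continuous and nondecreasing, and $\ell(u)/u^2\to0$ as $u\to\infty$.

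**Lemma 1** (Li et al. [2023]; restated as Lemmas 1 and 2 of Mazumder et al. [2026]). *Let $G=\sup\{u\ge0:u^2\le4\ell(2u)\Delta\}$ and $L=\ell(2G)$. Then $G<\infty$ and $G^2=4L\Delta$. If $f(x)-f^\star\le2\Delta$, then $\|\nabla f(x)\|\le G$. If $\|\nabla f(x)\|\le G$ and $\|x'-x\|\le G/L$, then $x'\in\mathcal X$ and*
$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac L2\|x'-x\|^2 .$$

**Assumption 2.** $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

We call the noise *symmetric* if $\xi_t$ and $-\xi_t$ have the same conditional law. This law may depend on time and on the past. Throughout, we assume
$$C\ge2\max\{G,\sigma\},\qquad C^2\le y_{\rm init}\le\sigma^2T,\qquad 0\le\epsilon_0\le\sqrt{y_{\rm init}}. \tag{1}$$
For large $T$ this covers the matched warm start with the cubic calibration. The results are expressed through
$$d_T=\min\Big\{d,\frac{\sigma^2T}{y_{\rm init}}\Big\},\qquad b_T=\frac{\sqrt{d_T}\,\sigma^3}{C^2},\qquad \rho=\frac{\sqrt d\,\sigma^3G}{C^4}.$$

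## 2 Bias Amplification and the Failure of Low Clipping Levels

Fix $d\ge2$ and $L,\Delta>0$, with $G^2=4L\Delta$. A *convex instance* consists of a convex, $L$-smooth, $G$-Lipschitz function on $\mathbb R^d$, a starting point with gap at most $\Delta$, and independent bounded noise satisfying Assumption 2.

**Proposition 1 (Amplified bias).** *Let $\sigma^2T\ge KC^2$. There is a convex instance with i.i.d. noise such that, for every $h>0$, with probability at least $0.9$,*
$$\min_{T/2\le t\le T}\|\nabla f(x_t)\|^2\ge c\min\{G^2,\sigma^2,\sigma b_T\}.$$
*If also $T\ge Kd^3y_{\rm init}/C^2$, the right side can be replaced by $c\min\{G^2,\sigma b_T+b_T^2\}$.*

*Proof sketch.* Spread a rare jump over $d-1$ coordinates. Clipping turns it into a bias of norm about $\sigma^2/C$, and these coordinates have denominators of only about $\sigma\sqrt{T/d}$. The remaining coordinate carries a slope $r$ and has denominator about $(\sigma+r)\sqrt T$. Ascent along the bias outweighs descent along the slope when $\sqrt d\,\sigma^3/C^2\gtrsim r^2/(\sigma+r)$. The proof is in Appendix A.1.

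Symmetric noise causes no bias at a stationary point. It can instead make that point repelling.

**Proposition 2 (A floor under symmetry).** *Let $T/\log^2T\ge Ky_{\rm init}C^{10}/(\sigma^{10}G^2)$. Put*
$$\alpha=\min\{1,d(\sigma/C)^8\},\qquad h_0=\frac{K_0\,\sigma\log T}{L\alpha\sqrt T},$$
*where $K_0$ is a suitable absolute constant. For each $h>0$ there is a convex instance with symmetric noise, whose law changes at most once, on which the following holds with probability at least $0.9$.*

1. *If $h\ge h_0$, then $\mathcal E_T\ge c\alpha G^2$. If also $\rho\ge K$, then $\mathcal E_T\ge cG^2$.*
2. *If $h<h_0$, then $\mathcal E_T\ge c\min\{\sigma^2,\alpha G^2\}/\log T$.*

*Proof sketch.* For half of the run, the noise lies in the first coordinate and inflates its denominator. The noise then turns to an oblique direction, along which clipping couples the coordinates. In the outdated metric, this coupling repels the iterates from the minimizer for about $\alpha T$ steps. If $\rho$ is large, the resulting gradients keep the metric distorted for the rest of the run. The proof is in Appendix A.2.

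## 3 Related Work

| Work | Method | Noise | Clipping level | Result |
|---|---|---|---|---|
| Koloskova et al. [2023] | clipped SGD | bounded variance | fixed | floor $\min\{\sigma^2,\sigma^4/C^2\}$ |
| Chen et al. [2020], Armacki et al. [2025] | clipped SGD | symmetric | fixed | no floor |
| Mazumder et al. [2026] | Algorithm 1 | bounded variance | $T^{1/3}$ | $\widetilde O(d/\sqrt T)$ |
| This work | Algorithm 1 | bounded variance or symmetric | fixed | sharp floors |
| This work | Algorithm 1 | bounded variance | $T^{1/4}$, minimal | $\widetilde O(\sqrt{d/T})$ |
| This work | Algorithm 1 | symmetric | $T^{1/16}$, minimal | $\widetilde O(T^{-1/2})$ for fixed $d$ |

**Clipping Bias in SGD.** The exponent $1/4$ is familiar from clipped SGD [Zhang et al., 2020; Koloskova et al., 2023]. What is new under general noise is the floor for coordinate-wise AdaGrad, with its dependence on the dimension. Rare-jump noise is a standard device for lower bounds [Reddi et al., 2018; Koloskova et al., 2023]. We take the pairing of $\xi$ with $-\xi$ from Chen et al. [2020]. Their result, which needs some noise mass near the origin, allows the symmetric law to vary in time.

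**Clipping and Adaptive Methods.** Chezhegov et al. [2025] obtain polylogarithmic confidence dependence for clipped scalar and delayed variants, with levels that grow with the horizon. Fang et al. [2026] show that clipping can fail with a general stochastic preconditioner. In our examples the preconditioner must be the one AdaGrad builds. Unclipped methods under moment assumptions are studied by Jin et al. [2026] and Liu [2026]. We know of no earlier matching bounds on the floor of Algorithm 1.

**Generalized Smoothness and Instability.** Our stopping-time localization follows Li et al. [2023] and Mazumder et al. [2026]. The escape argument for Proposition 2 is a finite-time version of the principle that noise drives stochastic approximation away from repelling points [Pemantle, 1990].

## 4 New Upper Bounds

Write $v_t=\nabla f(x_t)$ and define the *effective gradient* $u_t=D_tD_{t+1}^{-1}\tilde g_t$. The update becomes
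$$x_{t+1}=x_t-hD_t^{-1}u_t .$$
The metric $D_t$ is predictable, and $u_t$ contains both the clipping and the same-step dependence. Put
$$q_{t,i}=\mathbb E_t\tilde g_{t,i}^2,\qquad \hat q_{t,i}=\min\{q_{t,i},\mathbb E_t\xi_{t,i}^2\},\qquad \Lambda=\log(4/\delta),\quad\delta\in(0,1).$$
The lemmas of this section are proved in Appendix A.3.

### 4.1 Charging the Bias to the Accumulator

**Lemma 2 (Coordinate-wise drift).** *If $\|v_t\|\le G$, then for every $i$,*
$$v_{t,i}\,\mathbb E_tu_{t,i}\ge\frac{v_{t,i}^2}6-\frac{\sigma^2}{C^2}\,\hat q_{t,i}.$$
*For symmetric noise, the factor $\sigma^2/C^2$ can be replaced by $5\sigma^2\|v_t\|^2/C^4$.*

Thus a coordinate can lose progress only while its accumulator is growing in expectation. The next lemma shows that these losses add up like $\sqrt T$.

**Lemma 3 (Cumulative charge).** *Let $p_{t,i}\in[0,q_{t,i}]$ be predictable. With probability at least $1-\delta/2$, for all $n$,*
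$$\sum_{t<n}\sum_i\frac{p_{t,i}}{D_{t,i}}\le7\Big(d\sum_{t<n}\sum_ip_{t,i}\Big)^{1/2}+2C\Lambda .$$

### 4.2 Localization and Calibration

Define
$$\tau=\min\{t:\|v_t\|>G\}\wedge T,\qquad A_n=\sum_{t<n}\langle v_t,D_t^{-1}v_t\rangle,\qquad S_n=\sum_{t<n}\|v_t\|^2.$$
Set $b=b_T$. If the noise is symmetric and $\rho\le c$, one may instead set $b=\sigma\rho^2$. Finally, let
$$\nu=\frac{G\sqrt{d\log(1+T)}+(G+\sigma)\Lambda}{\sqrt T}.$$

**Lemma 4 (Summed descent).** *Let $h\le G/L$ and $C^2\Lambda\le\sigma^2T$. With probability at least $1-\delta$, for all $n\le\tau$,*
$$f(x_n)-f^\star+\frac h{24}A_n\le\Delta+Kh\sqrt T(b+\nu)+\frac{h^2T\nu^2}{8\Delta}, \tag{2}$$
$$S_n\le8\sigma\sqrt T\,A_n+2A_n^2. \tag{3}$$

**Theorem 1 (Guarantee at a given clipping level).** *Suppose that Assumptions 1 and 2 and condition (1) hold, and that $C^2\Lambda\le\sigma^2T$. Take $h=c\Delta/((b+\nu)\sqrt T)$. With probability at least $1-\delta$, we have $f(x_t)-f^\star\le2\Delta$ for all $t\le T$, and*
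$$\boxed{\ \mathcal E_T\le K\big[\sigma(b+\nu)+(b+\nu)^2\big].\ } \tag{4}$$
*If $\|\nabla f\|\le G$ everywhere, then (4) also holds, with the same probability, for $h=h_+:=c\Delta/(\nu\sqrt T)$.*

For fixed $\delta\le1/2$, let the *worst-case error* over a class of problems be the supremum of the $(1-\delta)$-quantile of $\mathcal E_T$.

**Corollary 1 (Sharp floors).** *Fix all parameters except $T$, with $d\ge2$. Consider $L$-smooth, $G$-Lipschitz objectives with initial gap at most $\Delta$. Use the stepsize $h_+$, which is of order $1/\sqrt{\log T}$. For all large $T$, the worst-case error is, up to absolute constants,*
$$\begin{cases}\min\{G^2,\ \sqrt d\,\sigma^4/C^2+d\sigma^6/C^4\}&\text{under Assumption 2},\\[2pt] G^2\min\{1,\ d\sigma^8/C^8\}&\text{for symmetric noise with }\rho\le c,\\[2pt] G^2&\text{for symmetric noise with }\rho\ge K.\end{cases}$$

**Corollary 2 (Minimal clipping level).** *Fix $d\ge2$, $\ell,\Delta,\sigma,\delta$ and $\kappa>0$. Let $C=\kappa T^a$ with $0<a<1/2$. Use the matched warm start and the best choice of $h=h(T)$.*

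1. *Under Assumptions 1 and 2, the worst-case error is $\widetilde\Theta(T^{-2a})$ for $a\le1/4$, and $\widetilde O(T^{-1/2})$ for $a\ge1/4$.*
2. *For symmetric noise, it is $\widetilde\Theta(T^{-8a})$ for $a\le1/16$, and $\widetilde O(T^{-1/2})$ for $a\ge1/16$.*

These three statements are proved in Appendix A.4.

## 5 Discussion of the Results and Conclusion

Under general noise, the bias term in (2) is a constant multiple of
$$h\sqrt T\,b_T=\min\Big\{\frac{h\sigma^3\sqrt{dT}}{C^2},\ \frac{h\sigma^4T}{C^2\sqrt{y_{\rm init}}}\Big\}.$$
With the matched warm start, the second entry is the term of order $hT/C^3$ that leads Mazumder et al. to the cubic calibration. The first entry accounts for the growth of the accumulators, and is smaller once $T>dC^2/\sigma^2$. For $1/4\le a<1/2$, including their value $a=1/3$, Theorem 1 gives, for large $T$,
$$\mathcal E_T=O\Big(\frac{\sqrt{d\log T}+\log(1/\delta)}{\sqrt T}\Big)\quad\text{in place of}\quad O\Big(\frac{d(\sqrt{\log T}+\log(1/\delta))}{\sqrt T}\Big).$$

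The bounds also show what a larger warm start can do. While the floor is below $\min\{G^2,\sigma^2\}$, it exceeds that of clipped SGD by the factor $\sqrt{d_T}$. In high dimension, removing this factor requires $y_{\rm init}\asymp\sigma^2T$, so that the initial accumulator is comparable to all the noise the run will see.

Three points remain open. We do not treat $C<2\max\{G,\sigma\}$. Under symmetry, we locate the jump in the floor only up to a constant factor in $\rho$. For stepsizes below $h_0$, our symmetric lower bound loses a factor $\log T$ and does not show the jump. None of these affects the exponents in Corollary 2.

## A Proofs

Dividing $f,\xi_t,\sqrt{y_{\rm init}},\epsilon_0$ and the clipping level by $C$ leaves the iterates unchanged. We therefore take $C=1$. Then $G,\sigma\le1/2$ and $y:=y_{\rm init}\ge1$. Three facts are used repeatedly.

**The effective gradient.** With $Y=y_{t,i}\ge1$, we have $u_{t,i}=\varphi(\tilde g_{t,i})$, where
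$$\varphi(s)=\frac{s(\sqrt Y+\epsilon_0)}{P+\epsilon_0},\qquad \varphi'(s)=\frac{(\sqrt Y+\epsilon_0)(Y/P+\epsilon_0)}{(P+\epsilon_0)^2},\qquad P=\sqrt{Y+s^2}.$$
For $|s|\le1$ we have $P^2\le2Y$, so
$$|s|/\sqrt2\le|\varphi(s)|\le|s|,\qquad 1/3\le\varphi'(s)\le1. \tag{A.1}$$
Clipping is a projection onto a ball. Hence, given the past, the map $g_t\mapsto u_t$ is odd and 1-Lipschitz.

**Pairing.** Let $N_\pm=\max\{1,\|v\pm\xi\|\}$. Then $N_+^2-N_-^2$ equals $4\langle v,\xi\rangle$ times a number in $[0,1]$, which can be taken to be $1$ if both vectors are clipped. Since $\varphi$ is odd, the mean value theorem gives
$$\frac{u_i(v+\xi)+u_i(v-\xi)}2=\vartheta_i\Big[\frac{N_+^{-1}+N_-^{-1}}2\,v_i-\gamma\langle v,\xi\rangle\xi_i\Big]. \tag{A.2}$$
Here $\vartheta_i\in[1/3,1]$ and $0\le\gamma\le2/(N_+N_-(N_++N_-))$, with equality on the right if both vectors are clipped.

**Concentration.** If $X_t\in[0,1]$ is adapted, then $\mathbb E_te^{X_t}\le e^{2\mathbb E_tX_t}$ and $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$. By Ville's maximal inequality for nonnegative supermartingales, each of the following holds for all $n$ with probability at least $1-e^{-x}$:
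$$\sum_{t<n}X_t\le2\sum_{t<n}\mathbb E_tX_t+x,\qquad \sum_{t<n}\mathbb E_tX_t\le2\sum_{t<n}X_t+2x. \tag{A.3}$$

For the lower bounds, let $\psi(z)=z^2/2$ for $|z|\le1$ and $\psi(z)=|z|-1/2$ otherwise. Let $\bar e=(0,1,\dots,1)/\sqrt{d-1}$. All gradients will lie in the plane of $e_1$ and $\bar e$. We write $g^e=\langle g,\bar e\rangle$, and $D_t^e$ for the common value of $D_{t,2},\dots,D_{t,d}$.

### A.1 Proof of Proposition 1

Put $\pi=\sigma^2/100$. Let $v=re_1+s\bar e$, where $r>0$, $0\le s\le\pi$ and $\|v\|\le G/2$. Define
$$f(x)=\Delta\,\psi(\langle v,x\rangle/\Delta),\qquad\langle v,x_0\rangle=\tfrac32\Delta,\qquad \xi_t=\varsigma\,\varepsilon_te_1+8(I_t-\pi)\bar e .$$
The $\varepsilon_t$ are uniform signs and the $I_t$ are Bernoulli$(\pi)$, all independent. The number $\varsigma$ is either $0$ or $\sigma/2$. This is a convex instance, since $\|v\|^2/\Delta\le L$ and $\varsigma^2+64\pi\le\sigma^2$.

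If $I_t=0$, no clipping occurs, and in all cases $\|g_t\|\le9$. The gradient equals $v$ wherever $\langle v,x\rangle\ge\Delta$. Moreover,
$$\langle v,x_n-x_0\rangle=h(sU_n-rV_n),\qquad U_n=-\sum_{t<n}\frac{u_t^e}{D_t^e},\qquad V_n=\sum_{t<n}\frac{u_{t,1}}{D_{t,1}}.$$
It therefore suffices to show that $sU_n\ge rV_n$ for $T/2\le n\le T$, with $r^2$ of the claimed order.

**Step 1: ascent.** If $I_t=0$, then $g_t^e\in[-9\pi,-7\pi]$. If $I_t=1$, then $|u_t^e|\le1$. By (A.1), in both cases $-u_t^e\ge4\pi-\frac32I_t$.

Apply (A.3) with $x=5$ to $I_t/D_t^e$ and to $I_t$. With probability at least $0.98$, for all $n$,
$$U_n\ge\frac{\pi n}{D_n^e}-8,\qquad D_n^e\le2\sqrt y+\sqrt{\frac{3\pi n+5}{d-1}}.$$
With $d_n=\min\{d,\sigma^2n/y\}$, it follows that
$$U_n\ge c\,\sigma\sqrt{n\,d_n}\qquad\text{whenever }\sigma^2n\ge\max\{K,y/2\}. \tag{A.4}$$

**Step 2: descent with a noisy first coordinate.** Suppose that $\varsigma=\sigma/2$ and $r\le\sigma/4$. Then $\sigma/36\le|\tilde g_{t,1}|\le\sigma$, so $D_{t,1}^2\ge1+c\sigma^2t$.

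Given the past and $I_t$, the variable $u_{t,1}$ is an odd 1-Lipschitz function of $g_{t,1}$. Averaging over $\varepsilon_t$ gives $|\mathbb E_tu_{t,1}|\le r$. The martingale part of $V_T$ has variance at most
$$\sum_{t<T}\frac{\sigma^2}{1+c\sigma^2t}\lesssim\log(2+\sigma^2T).$$
By Doob's inequality, with probability at least $0.98$,
$$\max_{n\le T}V_n\le K\Big(\frac{r\sqrt T}\sigma+\sqrt{\log(2+\sigma^2T)}\Big). \tag{A.5}$$

**Step 3: the first claim.** Take $\varsigma=\sigma/2$ and
$$r=c_1\min\{G,\sigma,\sigma^2d_T^{1/4}\},\qquad s=r\,d_T^{-1/4},\qquad c_1\le1/100 .$$
These choices satisfy the constraints above. For $T/2\le n\le T$, (A.4) and (A.5) give
$$\frac{sU_n-rV_n}r\ge(c-Kc_1)\,\sigma\sqrt T\,d_T^{1/4}-K\sqrt{\log(2+\sigma^2T)}.$$
The right side is positive when $c_1$ is small and $\sigma^2T$ is large. Finally, $r^2=c_1^2\min\{G^2,\sigma^2,\sigma b_T\}$.

**Step 4: the second claim.** If $\min\{G,b_T\}<\sigma$, it follows from the first claim. Otherwise $\sigma^4d\ge1$, and $T\ge Kd^3y$ implies $d_T=d$. Take
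$$\varsigma=0,\qquad s=\pi,\qquad r=c_2\min\{G,b_T\}.$$
By (A.4), $sU_n\ge cb_T\sqrt n$ for all $n\ge t_0$, where $t_0\asymp dy/\sigma^2\le d^{3/2}y$.

We now bound $V_n$ pathwise. Let $n_0$ minimize $y_{n,1}/(y+n)^2$ over the integers $0\le n\le T/2$. Since $y\le y_{n,1}\le y+n$, comparison with $n=\lfloor T/2\rfloor$ gives $y+n_0\ge\sqrt{yT/2}$. The assumption on $T$ then yields $n_0\ge t_0$.

Put $a_t=\tilde g_{t,1}^2/y_{t+1,1}$. By the choice of $n_0$,
$$\sum_{t=j}^{n_0-1}a_t\le\log\frac{y_{n_0,1}}{y_{j,1}}\le2\log\frac{n_0+1}{j+1}.$$
Multiply by $\sqrt{j+1}-\sqrt j$ and sum over $j<n_0$ to get
$$\sum_{t<n_0}\sqrt{t+1}\,a_t\le\int_0^{n_0+1}\log\frac{n_0+1}x\,\frac{dx}{\sqrt x}=4\sqrt{n_0+1}.$$
Cauchy–Schwarz now gives $V_{n_0}\le\sum_{t<n_0}\sqrt{a_t}\le4\sqrt{n_0}$.

Let $n\ge n_0$, and suppose that the gradient equals $v$ at all times in $[n_0,n)$. At those times $\tilde g_{t,1}\in[r/9,r]$, so
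$$V_n\le4\sqrt{n_0}+\sum_{j=1}^{n-n_0}\frac9{\sqrt j}\le22\sqrt n .$$
For small $c_2$ this gives $sU_n\ge rV_n$, so the gradient equals $v$ at time $n$ as well. Induction on $n$ completes the proof. ∎

### A.2 Proof of Proposition 2

Steps 1–5 prove part 1. If $d\sigma^8>1$, use only $\lfloor\sigma^{-8}\rfloor$ coordinates. This changes $\alpha$ by at most a factor of two, and the first conclusion then implies the second. We may thus assume that $\alpha=d\sigma^8\le1$. The constant in the assumption on $T$ is chosen after all the others.

**Step 1: the instance.** Put
$$\pi=\frac{\sigma^2}4,\quad\theta=\frac\pi{50},\quad w=e_1+\theta\bar e,\quad r=\frac G2,\quad T_0=\lfloor T/2\rfloor,\quad m=\lfloor c_0\alpha T\rfloor,$$
where $c_0\le1/8$ is a small constant. For a scale $\lambda>0$ chosen in Step 4, let
$$f(x)=r\lambda\,\psi(\langle w,x\rangle/\lambda),\qquad x_0=0.$$
Write $z_t=\langle w,x_t\rangle/\lambda$ and $a_t=r\psi'(z_t)$, so that $\nabla f(x_t)=a_tw$.

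For $t<T_0$, let $\xi_t=\pm\sigma e_1$ with equal probabilities. For $t\ge T_0$, let $\xi_t=\pm\sqrt2(e_1+\bar e)$ with probability $\pi/2$ each, and let $\xi_t=0$ otherwise. We call the nonzero values in this second phase *jumps*. Only jumps are clipped. At a jump, $\|g_t\|\in[3/2,5/2]$ and $|\tilde g_{t,1}|,|\tilde g_t^e|\ge2/5$.

The assumption on $T$ gives
$$\pi m\ge Kdy\log^2T/G^2. \tag{A.6}$$

**Step 2: the metric.** In the first phase, $\tilde g_{t,1}^2\ge\sigma^2$ whenever the sign of the noise agrees with that of $a_t$, counting $0$ as positive. These agreements are independent fair coin flips. So with probability at least $0.99$, we have $D_{t,1}\ge\sigma\sqrt{T/8}$ for all $t\ge T_0$.

By (A.3) and (A.6), with probability at least $0.99$, the number of jumps in $[T_0,T_0+n)$ lies in $[\pi n/4,3\pi n]$ for all $n\ge m$.

If $\pi\sum_{t<T_0}a_t^2>m$, then $\mathcal E_T\ge m/T\ge c\alpha G^2$, as required. When $\rho\ge K$ this case cannot occur, because then $m\ge\sigma^2T$. Let $\mathcal H$ be the event that $\pi\sum_{t<T_0}a_t^2\le m$ and that the two estimates above hold.

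On $\mathcal H$, for $n\ge m$, the steps without jumps contribute at most $2\pi n$ to $\sum_{t<T_0+n}(\tilde g_t^e)^2$. The jumps contribute an amount of order $\pi n$. Using (A.6) for the warm start, we obtain constants $c',K'$, independent of $c_0$, such that
$$c'\sigma\sqrt{n/d}\le D^e_{T_0+n}\le K'\sigma\sqrt{n/d}\qquad(n\ge m). \tag{A.7}$$
For $n\le3m$, the upper bound is at most $K'\sqrt{3c_0}\,\sigma^5\sqrt T$. Hence, for small $c_0$,
$$D_t^e\le\theta^2D_{t,1}/4 \tag{A.8}$$
at all times $t\in[T_0+m,T_0+3m]$.

Let $\tau'$ be the first time $t\ge T_0+m$ at which (A.7) or (A.8) fails. This is a stopping time, and $\tau'>T_0+3m$ on $\mathcal H$.

**Step 3: repulsion.** Fix $t$ with $T_0+m\le t<\tau'$. At a jump, (A.2) holds with $\gamma\ge(2/5)^3$, and $\langle w,\xi_t\rangle\xi_t^e\ge2$. Therefore
$$\operatorname{sgn}(a_t)\,\mathbb E_tu_t^e\le|a_t|(\theta-\pi/25)=-\theta|a_t|.$$
Since $g_t\mapsto u_t$ is odd and 1-Lipschitz, we also have $|\mathbb E_tu_{t,1}|\le2|a_t|$.

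The increment $\zeta=z_{t+1}-z_t$ can be written as
$$\zeta=-\beta_t(u_t^e+\eta_tu_{t,1}),\qquad\beta_t=\frac{h\theta}{\lambda D_t^e},\qquad\eta_t=\frac{D_t^e}{\theta D_{t,1}}\le\frac\theta4 .$$
At a jump, $\beta_t/5\le|\zeta|\le2\beta_t$. Otherwise $|\zeta|\le\pi\beta_t$. Consequently,
$$z_t\,\mathbb E_t\zeta\ge c\pi r\beta_t\min\{1,z_t^2\},\qquad\mathbb E_t\zeta^2\asymp\pi\beta_t^2,\qquad|\zeta|\le2\beta_t. \tag{A.9}$$

Let $Q_t=\mu+z_t^2$, where $\mu$ is a deterministic number with $K_1\beta_t/r\le\mu\le1$. Put $X=(2z_t\zeta+\zeta^2)/Q_t$ and $B=\pi\beta_t(r\min\{1,z_t^2\}+\beta_t)$. From (A.9) and $z_t^2/Q_t\le\min\{1,z_t^2\}/\mu$, we get
$$Q_t\,\mathbb E_tX\ge cB,\qquad Q_t\,\mathbb E_tX^2\le K\pi\beta_t^2\,\frac{\min\{1,z_t^2\}+\beta_t^2}\mu\le\frac K{K_1}B .$$
For large $K_1$, also $|X|\le2\beta_t/\sqrt\mu+4\beta_t^2/\mu\le1/2$. Since $(1+X)^{-1}\le1-X+2X^2$ in this range, a large absolute $K_1$ gives
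$$\mathbb E_tQ_{t+1}^{-1}\le Q_t^{-1}\big(1-cB/Q_t\big). \tag{A.10}$$

**Step 4: escape.** Choose $\lambda$ so that
$$\beta_*:=\frac{h\theta\sqrt d}{\lambda\sigma\sqrt m}=\frac{K_2\log T}{\pi rm}.$$
By (A.7), before $\tau'$ we have $\beta_t\le\beta_*/c'$, and also $\beta_t\ge c\beta_*$ if $t\le T_0+2m$. Set $\mu=K_1\beta_*/(c'r)$. By (A.6), $1/T\le\mu\le1$, so (A.10) applies.

If $t\le T_0+2m$ and $|z_t|\le20$, then $B/Q_t\ge c\pi r\beta_*=cK_2\log T/m$. Iterating (A.10), and using $Q_t\le401$ on this region, gives
$$\mathbb P\big(\tau'>T_0+2m,\ |z_t|\le20\text{ for all }t\in[T_0+m,T_0+2m]\big)\le401\,\mu^{-1}T^{-cK_2}.$$
This is at most $0.01$ for a large absolute $K_2$.

After an exit from $[-20,20]$, the process $Q_t^{-1}$ stopped at $\tau'$ is a supermartingale that starts below $1/400$. A return to $[-1,1]$ would raise it to at least $1/2$, which has probability at most $1/200$. Thus, on $\mathcal H$ and outside an event of probability $0.015$,
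$$|a_t|=r\qquad\text{for }T_0+2m\le t\le\tau'. \tag{A.11}$$
This gives $\mathcal E_T\ge r^2m/T\ge c\alpha G^2$. The total failure probability is below $0.1$.

It remains to check smoothness. The smoothness constant of $f$ is at most
$$\frac{2r}\lambda=\frac{2K_2\sigma\log T}{h\pi\theta\sqrt{dm}}\le\frac{K_0\sigma\log T}{h\alpha\sqrt T},$$
where this inequality fixes $K_0$. For $h\ge h_0$, the right side is at most $L$.

**Step 5: persistence when $\rho\ge K$.** Work on $\mathcal H$ and (A.11), and suppose that $\tau'=T_0+n\le T$. Then $n>3m$. Every step in $[T_0+2m,\tau')$ adds at least $r^2$ to the first accumulator, so $D_{\tau',1}\ge r\sqrt{n/3}$. For large $\rho$,
$$\theta^2D_{\tau',1}/4\ge c\rho\,\sigma\sqrt{n/d}\ge D_{\tau'}^e .$$
Both (A.7) and (A.8) therefore hold at $\tau'$, a contradiction. Hence $\tau'>T$, and (A.11) gives $\mathcal E_T\ge r^2/4$.

**Step 6: small stepsizes.** For part 2, use the instance of Appendix A.1 with $s=0$ and $\varsigma=\sigma/2$, and delete the $\bar e$ component of the noise. The noise is now symmetric, and the proof of (A.5) is unchanged. Take
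$$r^2=c_3\min\{\sigma^2,\alpha G^2\}/\log T .$$
The assumption on $T$ gives $r^2T\ge\sigma^2\log T$. For $h<h_0$ and small $c_3$, (A.5) yields
$$\max_{n\le T}hrV_n\le\frac{Kh_0r^2\sqrt T}\sigma\le\frac{KK_0c_3G^2}L\le\frac\Delta2 .$$
The gradient therefore equals $re_1$ throughout the run. ∎

### A.3 Proofs of Auxiliary Lemmas

**Proof of Lemma 2.** Drop the index $t$, and put $N(g)=\max\{1,\|g\|\}$ and $Y=y_{t,i}$. Then $g_i=n_i(g)u_i$, where
$$n_i(g)=\frac{\sqrt{YN(g)^2+g_i^2}+\epsilon_0N(g)}{\sqrt Y+\epsilon_0}.$$
The Lipschitz constant of $n_i$ is at most $(\sqrt{Y+1}+\epsilon_0)/(\sqrt Y+\epsilon_0)\le\sqrt2$. Also $1\le n_i(v)\le\sqrt2$. Unbiasedness gives
$$v_i=n_i(v)\,\mathbb Eu_i+R_i,\qquad R_i=\mathbb E\big[(n_i(g)-n_i(v))u_i\big].$$
By Cauchy–Schwarz, $R_i^2\le2\sigma^2q_i$. Since $q_i\le v_i^2+\mathbb E\xi_i^2$, we have $q_i\le v_i^2+\hat q_i$. Therefore
$$n_i(v)\,v_i\,\mathbb Eu_i\ge\tfrac12v_i^2-\tfrac12R_i^2\ge\tfrac14v_i^2-\sigma^2\hat q_i .$$
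Dividing by $n_i(v)$ proves the first claim.

For symmetric noise, take expectations in (A.2). Jensen's inequality gives $\mathbb EN_\pm^{-1}\ge1/(1+\sigma)\ge2/3$. Since $\gamma\le1/\max\{N_+,N_-\}$,
$$\gamma|\xi_i|\le\min\Big\{|\xi_i|,\ \frac{|v_i+\xi_i|}{2N_+}+\frac{|v_i-\xi_i|}{2N_-}\Big\},$$
and so $\mathbb E[\gamma^2\xi_i^2]\le\hat q_i$. Cauchy–Schwarz and Young's inequality now give
$$v_i\,\mathbb Eu_i\ge\tfrac29v_i^2-|v_i|\,\sigma\|v\|\sqrt{\hat q_i}\ge\tfrac16v_i^2-5\sigma^2\|v\|^2\hat q_i .\qquad∎$$

**Proof of Lemma 3.** Put $X_{t,i}=(p_{t,i}/q_{t,i})\tilde g_{t,i}^2$, with $0/0=0$, and let $\Pi_n=\sum_{t<n}\sum_ip_{t,i}$. Then $\mathbb E_tX_{t,i}=p_{t,i}$. Because $y\ge1$, we have $D_{t,i}^2\ge\sum_{k\le t}X_{k,i}$. The usual AdaGrad summation inequality and Cauchy–Schwarz give
$$\sum_{t<n}\sum_i\frac{X_{t,i}}{D_{t,i}}\le2\sum_i\Big(\sum_{t<n}X_{t,i}\Big)^{1/2}\le2\Big(d\sum_{t<n}\sum_iX_{t,i}\Big)^{1/2}.$$
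Both $\sum_iX_{t,i}$ and $\sum_iX_{t,i}/D_{t,i}$ lie in $[0,1]$. Apply the first bound in (A.3) to the former and the second bound to the latter, with $x=\Lambda$. With probability at least $1-\delta/2$, for all $n$,
$$\sum_{t<n}\sum_i\frac{p_{t,i}}{D_{t,i}}\le4\sqrt{d(2\Pi_n+\Lambda)}+2\Lambda .$$
This proves the claim if $\Pi_n\ge\Lambda$. Otherwise the left side is at most $\Pi_n<\Lambda$. ∎

**Proof of Lemma 4.** All summands below carry the predictable factor $\mathbf 1_{\{t<\tau\}}$. Each step has length at most $h\le G/L$, so Lemma 1 applies before $\tau$. Moreover,
$$\sum_{t<n}\|D_{t+1}^{-1}\tilde g_t\|^2\le\sum_i\log(y_{n,i}/y)\le d\log(1+T).$$
Let $M_t=\langle D_t^{-1}v_t,\mathbb E_tu_t-u_t\rangle$. Summing the descent inequality and using Lemma 2 gives
$$f(x_n)-f^\star+\frac h6A_n\le\Delta+hP_n+h\sum_{t<n}M_t+\frac L2h^2d\log(1+T). \tag{A.12}$$
Here $P_n=\sigma^2\sum_{t<n}\sum_i\hat q_{t,i}/D_{t,i}$ in general. Under symmetry we may instead take $P_n=5\sigma^2\sum_{t<n}\|v_t\|^2\sum_i\hat q_{t,i}/D_{t,i}$. The last term of (A.12) is at most $h^2T\nu^2/(8\Delta)$, because $L=G^2/(4\Delta)$.

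*Martingale term.* We have $|M_t|\le2G$ and
$$\mathbb E_tM_t^2\le(G^2+\sigma^2)\|D_t^{-1}v_t\|^2\le\tfrac12(G+\sigma)\langle v_t,D_t^{-1}v_t\rangle .$$
Use $e^x\le1+x+x^2$ for $|x|\le1$, with $x=M_t/(6(G+\sigma))$, and apply Ville's inequality. With probability at least $1-\delta/4$, for all $n\le\tau$,
$$\sum_{t<n}M_t\le\frac{A_n}{12}+6(G+\sigma)\Lambda .$$

*Denominators.* By (A.3), with probability at least $1-\delta/4$, for all $n\le\tau$,
$$\sum_{t<n}\|\tilde g_t\|^2\le2S_n+2\sigma^2T+\Lambda .$$
Hence $\max_iD_{n,i}\le4\sigma\sqrt T+\sqrt{2S_n}$. Since $S_n\le A_n\max_iD_{n,i}$ and $A_n\sqrt{2S_n}\le S_n/2+A_n^2$, inequality (3) follows.

*Bias under general noise.* Apply Lemma 3 with $p_{t,i}=\hat q_{t,i}$, noting that $\sum_i\hat q_{t,i}\le\sigma^2$. Together with $D_{t,i}\ge\sqrt y$, this gives
$$P_n\le\sigma^2\min\big\{7\sigma\sqrt{dT}+2\Lambda,\ \sigma^2T/\sqrt y\big\}\le7b_T\sqrt T+\sigma\Lambda .$$

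*Bias under symmetric noise.* Apply Lemma 3 with $p_{t,i}=\|v_t\|^2\hat q_{t,i}/G^2$. These weights sum to at most $\sigma^2S_n/G^2$. Using (3),
$$P_n\le35\rho\sqrt{S_n}+K\sigma\Lambda\le35\rho\Big(\sqrt{8\sigma\sqrt TA_n}+\sqrt2A_n\Big)+K\sigma\Lambda .$$
If $\rho\le c$, Young's inequality bounds this by $A_n/24+K\sigma\rho^2\sqrt T+K\sigma\Lambda$.

In either case, substitution into (A.12) gives (2). The failure probabilities add up to at most $\delta$. ∎

### A.4 Proof of Theorem 1 and Its Corollaries

**Proof of Theorem 1.** Both stepsizes are at most $c\Delta/G\le G/L$. Work on the event of Lemma 4.

For the first stepsize, with $c$ small, the right side of (2) is at most $2\Delta$. Thus $f(x_n)-f^\star\le2\Delta$ for all $n\le\tau$. Lemma 1 gives $\|v_\tau\|\le G$, which forces $\tau=T$. If $\|\nabla f\|\le G$ everywhere, then $\tau=T$ for any stepsize.

In both cases, dividing (2) by $h$ gives $A_T\le K(b+\nu)\sqrt T$. Inequality (3) now yields (4). ∎

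**Proof of Corollary 1.** For large $T$ we have $d_T=d$ and $h_+\ge h_0$, and all conditions on the horizon hold. Also $\nu\to0$. The upper bounds follow from (4) and $\mathcal E_T\le G^2$. In the symmetric case with $\rho\le c$, note that $\sigma b+b^2\asymp\sigma^2\rho^2=dG^2\sigma^8/C^8$. The lower bounds are Proposition 1 and part 1 of Proposition 2. ∎

**Proof of Corollary 2.** For large $T$, condition (1) and $C^2\Lambda\le\sigma^2T$ hold. We have $b_T=\Theta(T^{-2a})$, $\sigma\rho^2=\Theta(T^{-8a})$ and $\nu=\widetilde O(T^{-1/2})$. Theorem 1 therefore gives the upper bounds.

For the lower bounds, apply Propositions 1 and 2 with smoothness constant $\ell(0)$, so that their instances satisfy Assumption 1. Both propositions cover every $h>0$. The horizon condition of Proposition 2 requires $T/\log^2T$ to exceed a fixed multiple of $T^{12a}$, which holds for large $T$ when $a\le1/16$. ∎
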